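# Nearly Meaningful Optimization under Ordinal Scales: What Replaces the Greedy Solution?

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Pekeč showed that, under suitable conditions on the objective function, a solution which is optimal for every numerical representation of ordinal data is a greedy solution. We prove a quantitative version which only needs some solution to be within a factor $1+\epsilon$ of the optimum for every representation. It applies to finite minimization problems whose objective is a monotone Choquet integral of the data. For linear 0-1 problems whose solutions have at most $r$ ones, one explicit rescaling of the data gives a solution within a factor $\rho$ of the optimum for every representation, where
$$\rho-1-\ln\rho\le\epsilon(1+\ln r).$$
The greedy solution can be off by a factor $\epsilon r/(1+\epsilon)$. For fixed $\epsilon$, and for $\epsilon=c/\ln r$, our bound is asymptotically best possible, including the constant, among algorithms which see the feasible set only through polynomially many linear optimizations. If the largest priority is at most $S$ times the smallest, $\ln r$ can be replaced by $\ln S$. We also correct and strengthen the theorem in the exact case.

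**Keywords**: Optimization, Measurement Theory, Greedy Algorithms, Approximation

# 1 Introduction

Suppose that we must choose a route through a network, and that the risk of using an edge is known only through a ranking of the edges. To run a shortest path algorithm we have to turn the ranking into numbers, and different numbers usually produce different routes. For a spanning tree the difficulty would not arise, since Kruskal's algorithm looks only at the ranking. Still, there may be a route which is within one percent of the best whichever numbers are used. In this paper we determine how well one can do when such a solution exists.

We use the language of measurement theory [11]. Data are measured on an **ordinal scale** if every increasing transformation gives an equally acceptable representation. A solution is a **meaningful optimal solution** if it is optimal for all acceptable representations. We call it **$\alpha$-meaningful** if it is within a factor $\alpha$ of the optimum for all of them.

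Meaningfulness in combinatorial optimization was studied by Roberts [12] and, for scheduling, by Mahadev, Pekeč and Roberts [9]. The main theorem of Pekeč [10] says that for a large class of objective functions, and for an arbitrary feasible set, every meaningful optimal solution is greedy. The theorem has two limitations, both noted in [10]. Most problems have no meaningful optimal solution. Also, the proof uses representations with enormous ratios between the numbers, and the case where these are not acceptable is left open.

Our main result, Theorem 4, addresses both for linear objectives and, more generally, for Choquet integrals. The feasible set may be any finite set. If a $(1+\epsilon)$-meaningful solution exists, then optimizing under one *harmonic* rescaling of the data gives a $\rho$-meaningful solution, where $\rho-1-\ln\rho=\epsilon\Lambda$ and $\Lambda$ is a logarithmic factor. For $\epsilon=0$ the method returns exactly the meaningful optimal solutions. Theorem 6 gives an asymptotically matching lower bound for linear 0-1 problems whose feasible set is accessible only through linear optimization. For the general objective functions of [10], with the limits in its hypotheses taken uniformly, we strengthen the exact statement (Theorem 1). An example shows that no single rescaling gives a quantitative statement for that whole class.

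Several ideas come from earlier work. The reduction of ordinal dominance to partial sums is classical; see Gale [4] and Klamroth, Stiglmayr and Sudhoff [8]. Goel and Meyerson [5] use an approximate version of it. Chakrabarty and Swamy [1] approximate the best simultaneous guarantee of an instance over all monotone symmetric norms, for load balancing and clustering. Worst-case guarantees from rankings are known for particular graph problems (e.g. [7]).

The closest precedent for our algorithm is the proof of Theorem 4.5 of Chen, Li, Rabani and Zhang [3], where elements with a budget of $2^i$ get weight $2^{-i}$. Adapted to linear 0-1 problems in our setting, that argument gives a factor $O((1+\epsilon)\log n)$, which does not tend to $1$ with $\epsilon$. Solving one averaged scenario is also standard in robust optimization [6]; plain averaging gives $1+K\epsilon$ here, where $K$ is the number of priority levels. Our lower bound hides a random solution among symmetric ones, as is done for submodular problems in [13]. Our contribution is the relation between $\rho$ and $\epsilon$ and the proof that it is sharp.

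Section 2 contains the definitions. Section 3 treats the greedy and harmonic algorithms, and Section 4 proves the lower bound.

# 2 Formulation of the Problem

Let $X=X_1\times\dots\times X_n$, where each $X_i$ is a metric space with a **desirable value** $a_i$. The **deviation** $d_i(\mathbf x)$ is the distance from $x_i$ to $a_i$. We write $\mathbf x=_i\mathbf y$ if $\mathbf x$ and $\mathbf y$ agree outside coordinate $i$. Given a penalty function $P:X\times\mathbf R^n_+\to\mathbf R$, a nonempty $F\subset X$ and a vector $\mathbf w$ of positive **priorities**, the problem is
$$\min_{\mathbf x\in F}P(\mathbf x;\mathbf w).\tag{1}$$

Let $I_1,\dots,I_K$ be the classes of indices of equal priority, from highest to lowest. Put $E_k=I_1\cup\dots\cup I_k$ and $E_0=\emptyset$. If $\mathbf v$ is constant on each class, $v_{(k)}$ denotes its value on $I_k$, and $v_{(K+1)}=0$. The **representations** of $\mathbf w$ are the vectors with $v_{(1)}>\dots>v_{(K)}>0$.

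Fix a **spread** $S$ with $1<S\le\infty$. A representation is **acceptable** if $v_{(1)}\le Sv_{(K)}$. The ordinal scale is the case $S=\infty$. A solution $\mathbf x\in F$ is **$\alpha$-meaningful** if
$$P(\mathbf x;\mathbf v)\le\alpha P(\mathbf y;\mathbf v)\quad\text{for all }\mathbf y\in F\text{ and all acceptable }\mathbf v.$$
The meaningful optimal solutions are the 1-meaningful ones. We use $\alpha>1$ only for nonnegative $P$.

We consider two classes of penalty functions. The first comes from [10].

- $P$ is **uniformly unbounded** if, whenever $\mathbf x=_i\mathbf y$ and $d_i(\mathbf y)<d_i(\mathbf x)$, we have $P(\mathbf x;\mathbf v)-P(\mathbf y;\mathbf v)\to\infty$ as $v_i\to\infty$, uniformly in the other coordinates of $\mathbf v$.
- $P$ is **uniformly controllable** if, whenever $\mathbf x=_i\mathbf y$, there are $M,\tau>0$ such that $|P(\mathbf x;\mathbf v)-P(\mathbf y;\mathbf v)|\le M$ for all $\mathbf v$ with $v_i\le\tau$.

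In the report [10] the corresponding limits are taken with the other priorities fixed, but the proof changes several priorities at once. We will see that the pointwise conditions are not sufficient.

For the second class, we call $P$ **layered** if it is a Choquet integral
$$P(\mathbf x;\mathbf v)=\int_0^\infty Q(\mathbf x,\{i:v_i>t\})\,dt,$$
where $Q(\mathbf x,\emptyset)=0$ and $Q(\mathbf x,A)$ is nondecreasing in the set $A$. On the cone $v_{(1)}\ge\dots\ge v_{(K)}\ge0$ we then have
$$P(\mathbf x;\mathbf v)=\sum_{k=1}^K v_{(k)}\big(Q(\mathbf x,E_k)-Q(\mathbf x,E_{k-1})\big).\tag{2}$$
So on this cone $P$ is linear in $\mathbf v$ with nonnegative coefficients. Its dependence on $\mathbf x$ is arbitrary.

**Example:** Every penalty $\sum_i v_ig_i(x_i)$ with $g_i\ge0$ is layered, with $Q(\mathbf x,A)=\sum_{i\in A}g_i(x_i)$. This includes the scheduling penalty $\sum_i v_i|x_i-a_i|$. The bottleneck penalty $\max\{v_i:x_i\ne a_i\}$ is layered. So is any sum of terms $g(\mathbf x)\max_{i\in I}v_i$ and $g(\mathbf x)\min_{i\in I}v_i$ with $g\ge0$.

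**Example:** A **linear 0-1 problem of rank $r$** has $X=\{0,1\}^n$, all $a_i=0$, $P(\mathbf x;\mathbf v)=\mathbf v^T\mathbf x$, and at most $r$ ones in every feasible solution. Shortest paths, minimum perfect matchings and the traveling salesman problem have this form. This penalty belongs to both classes.

# 3 Optimization

We first recall the algorithm of [10].

**Greedy Algorithm:**

1. List the indices by nonincreasing priority, breaking ties in any way.
2. In this order, give each variable a value of least deviation among those which, together with the values already chosen, extend to a member of $F$.

Thus $\mathbf z\in F$ is a **greedy solution** if, for some such listing, there are no $\mathbf y\in F$ and $i$ such that $\mathbf y$ agrees with $\mathbf z$ before $i$ and $d_i(\mathbf y)<d_i(\mathbf z)$.

Theorem 2 of the report [10] needs two corrections. Both of the following examples satisfy its hypotheses as printed.

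**Example:** Let $X=\{0,1\}^4$, all $a_i=0$, $w_1>\dots>w_4$, $F=\{(1,1,0,0),(1,0,1,1)\}$, and
$$P(\mathbf x;\mathbf v)=\max_i v_ix_i+\sum_i\Big(2-\frac1{1+v_i}\Big)x_i .$$
This penalty increases with each $x_i$ and is nondecreasing in $\mathbf v$. With the other priorities fixed, the effect of changing $x_i$ tends to $\infty$ as $v_i\to\infty$, and to $1$ as $v_i\to0$. The maximum is $v_1$ for both feasible solutions, and the coefficients in the sum lie in $[1,2)$. Hence $(1,1,0,0)$ is a meaningful optimal solution, but it is not greedy.

**Example:** Let $X=\{0,1,2,3\}^2$, $a_1=a_2=0$, $w_1=w_2$, $F=\{(1,1),(0,3),(3,0)\}$ and $P=\sum_i(1+v_i)x_i$. Then $(1,1)$ is a meaningful optimal solution which is not greedy. So ties must be restricted even when the limits are uniform.

With these corrections, the telescoping argument of [10] proves more than was claimed there. Optimality can be weakened to a bounded additive loss, and only power transformations are needed.

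**Theorem 1** *Let $P$ be uniformly unbounded and uniformly controllable, and let it depend on $\mathbf x$ only through the deviations. Let $\mathbf z\in F$. Suppose that for each $\mathbf y\in F$ the difference $P(\mathbf z;\mathbf v)-P(\mathbf y;\mathbf v)$ is bounded above over the representations $v_i=cw_i^p$ with $c>0$, $p\ge1$. Then there are no $\mathbf y\in F$ and $k$ such that*
$$d_i(\mathbf y)=d_i(\mathbf z)\text{ on }E_{k-1},\qquad d_i(\mathbf y)\le d_i(\mathbf z)\text{ on }I_k\text{, strictly for some }i\in I_k.\tag{3}$$
*In particular, $\mathbf z$ is a greedy solution if the priorities are distinct or if $X=\{0,1\}^n$.*

**Proof:** Suppose that (3) holds. Choose $\theta$ with $w_{(k+1)}<\theta<w_{(k)}$, put $v_i=(w_i/\theta)^p$, and let $p\to\infty$. Then $v_i\to\infty$ on $E_k$ and $v_i\to0$ elsewhere.

Change $\mathbf z$ into $\mathbf y$ one coordinate at a time, and write $P(\mathbf z;\mathbf v)-P(\mathbf y;\mathbf v)$ as the sum of the $n$ resulting differences. A coordinate whose deviation is unchanged contributes $0$. A coordinate outside $E_k$ contributes a bounded amount. Every other coordinate contributes an amount tending to $+\infty$, and there is at least one of these. This contradicts the hypothesis.

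If the priorities are distinct, a solution $\mathbf y$ showing that $\mathbf z$ is not greedy satisfies (3). If $X=\{0,1\}^n$, list first within each class the indices with $d_i(\mathbf z)=0$. Suppose that $\mathbf y$ agrees with $\mathbf z$ before $i\in I_k$ and $d_i(\mathbf y)<d_i(\mathbf z)$. Then $\mathbf z$ has the larger of the two possible deviations at every later index of $I_k$, and again (3) holds. ∎

We now turn to $\alpha>1$. Let $P$ be layered and $F$ finite. Let $\mathbf u^k$ equal $1$ on $E_k$ and $1/S$ elsewhere, with $1/\infty=0$. Put
$$q_k(\mathbf x)=P(\mathbf x;\mathbf u^k),\qquad m_k=\min_{\mathbf x\in F}q_k(\mathbf x).$$
By (2), both are nonnegative and nondecreasing in $k$. The usual partial sum test (cf. [4, 5, 8]) takes the following form.

**Lemma 2** *Let $P$ be layered and $F$ finite. Then $\mathbf x\in F$ is $\alpha$-meaningful if and only if $q_k(\mathbf x)\le\alpha m_k$ for all $k$.*

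**Proof:** If $\mathbf v$ is acceptable, so is $(1-\tau)\mathbf u^k+\tau\mathbf v$ for $0<\tau\le1$. Letting $\tau\to0$ and using (2) proves necessity. Conversely, an acceptable $\mathbf v$ equals $\sum_k\lambda_k\mathbf u^k$, where
$$\lambda_k=\frac{v_{(k)}-v_{(k+1)}}{1-1/S}\quad(k<K),\qquad\lambda_K=\frac{v_{(K)}-v_{(1)}/S}{1-1/S}.$$
These coefficients are nonnegative. Hence $P(\mathbf x;\mathbf v)=\sum\lambda_kq_k(\mathbf x)\le\alpha\sum\lambda_km_k\le\alpha P(\mathbf y;\mathbf v)$ for every $\mathbf y\in F$. ∎

The greedy solution deteriorates quickly once exact meaningfulness is lost.

**Proposition 3** *Consider a linear 0-1 problem of rank $r$ with distinct priorities and $S=\infty$, which has a $(1+\epsilon)$-meaningful solution. Then the greedy solution is $\max(1,\epsilon r)$-meaningful. If $\epsilon=1/p$ for an integer $1\le p<r$, there is such a problem in which it is not $\alpha$-meaningful for any $\alpha<\epsilon r/(1+\epsilon)$.*

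**Proof:** Let $w_1>\dots>w_n$. Let $\mathbf z$ be $(1+\epsilon)$-meaningful and $\mathbf x$ greedy. The indices with $\epsilon m_k<1$ form an initial segment, on which $q_k(\mathbf z)=m_k$ by integrality. Since $\mathbf x$ minimizes $(q_1,\dots,q_n)$ lexicographically, $q_k(\mathbf x)=m_k$ on this segment too. For the other indices, $q_k(\mathbf x)\le r\le\epsilon rm_k$.

For the second claim let $n=r+1$ and $F=\{\mathbf z,\mathbf x\}$, with supports $\{1,\dots,p+1\}$ and $\{1,\dots,n\}\setminus\{p+1\}$ respectively. By Lemma 2, $\mathbf z$ is $(1+1/p)$-meaningful. The greedy solution is $\mathbf x$, and $q_n(\mathbf x)/m_n=r/(p+1)$. ∎

The Greedy Algorithm treats each priority as infinitely larger than the next. We will instead let the priorities decrease at a rate set by the numbers $m_k$.

**Harmonic Algorithm:**

1. Compute $m_1,\dots,m_K$, and put $m_{K+1}=\infty$.
2. Let $F'=\{\mathbf x\in F:q_k(\mathbf x)=0\text{ whenever }m_k=0\}$ and
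$$\mathbf v^*=\sum_{k:\,m_k>0}\Big(\frac1{m_k}-\frac1{m_{k+1}}\Big)\mathbf u^k.$$
3. Return any minimizer of $P(\mathbf x;\mathbf v^*)$ over $F'$. We call it a **harmonic solution**.

For $S=\infty$, a class $I_k$ with $m_k>0$ simply gets priority $1/m_k$. If $k_0$ is the last index with $m_{k_0}=0$, then $F'$ is the set of minimizers of $q_{k_0}$, and Step 3 is problem (1) with priorities $\mathbf v^*+M\mathbf u^{k_0}$ for large $M$. So the algorithm solves $K+1$ instances of (1) with nonnegative priorities. It does not need to know $\epsilon$.

Let
$$\varphi(\rho)=\rho-1-\ln\rho .$$
This is an increasing bijection from $[1,\infty)$ to $[0,\infty)$, and we denote its inverse by $\psi$. Our main result is the following.

**Theorem 4** *Let $P$ be layered and $F$ finite, and suppose that a $(1+\epsilon)$-meaningful solution exists, where $\epsilon\ge0$. Then every harmonic solution is $\psi(\epsilon\Lambda)$-meaningful, for each of the following values of $\Lambda$:*

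*(a) $\Lambda=1+\ln(m_K/m_*)$, where $m_*$ is the least positive $m_k$ (take $\Lambda=0$ if there is none);*

*(b) $\Lambda=1+\ln S$, if $S<\infty$;*

*(c) $\Lambda=1+\ln\max(1,R)$ with $R=r\min(\epsilon,1/\epsilon)$, if the problem is a linear 0-1 problem of rank $r$, $S=\infty$ and $\epsilon>0$.*

**Proof:** If $m_K=0$, every member of $F'$ is 1-meaningful by Lemma 2. So assume $m_K>0$. For $t\ge m_*$ let $k(t)$ be the largest $k$ with $m_k\le t$. For $\mathbf y\in F$ put
$$e_{\mathbf y}(t)=q_{k(t)}(\mathbf y)-m_{k(t)}\ge0,\qquad\mathcal E(\mathbf y)=\int_{m_*}^\infty e_{\mathbf y}(t)\,\frac{dt}{t^2}.$$
Since $k(t)=k$ on $[m_k,m_{k+1})$,
$$\mathcal E(\mathbf y)=\sum_{k:\,m_k>0}\Big(\frac1{m_k}-\frac1{m_{k+1}}\Big)\big(q_k(\mathbf y)-m_k\big).$$
By (2), this differs from $P(\mathbf y;\mathbf v^*)$ by a constant independent of $\mathbf y$. Let $\mathbf x$ be harmonic and let $\mathbf z$ be $(1+\epsilon)$-meaningful. Lemma 2 gives $\mathbf z\in F'$, so $\mathcal E(\mathbf x)\le\mathcal E(\mathbf z)$.

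We first bound $\mathcal E(\mathbf x)$ from below, using the fact that an excess at one level persists over the following levels. Fix $k$ with $m_k>0$ and put $\rho=q_k(\mathbf x)/m_k$. For $t\ge m_k$ we have $k(t)\ge k$ and $m_{k(t)}\le t$, so $e_{\mathbf x}(t)\ge\rho m_k-t$. Therefore
$$\mathcal E(\mathbf x)\ge\int_{m_k}^{\rho m_k}\frac{\rho m_k-t}{t^2}\,dt=\varphi(\rho).$$
If $m_k=0$, then $q_k(\mathbf x)=0$. By Lemma 2 it remains to prove that $\mathcal E(\mathbf z)\le\epsilon\Lambda$. We use the estimate
$$\int_A^\infty\frac{\min(t,B)}{t^2}\,dt\le1+\ln\max(1,B/A)\qquad(A,B>0).\tag{4}$$

(a) We have $e_{\mathbf z}(t)\le\epsilon m_{k(t)}\le\epsilon\min(t,m_K)$. Apply (4) with $A=m_*$ and $B=m_K$.

(b) Since $\mathbf u^K\le S\mathbf u^1$, we have $m_K\le Sm_1$. Hence $m_*=m_1$, and the claim follows from (a).

(c) Here $m_*\ge1$, and $e_{\mathbf z}(t)$ is an integer which is at most each of $\epsilon t$, $\epsilon r$ and $r$. It therefore vanishes for $t<1/\epsilon$, and it is at most $\epsilon\min(t,B)$ with $B=r\min(1,1/\epsilon)$. Apply (4) with $A=\max(1,1/\epsilon)$, noting that $B/A=R$. ∎

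**Corollary 5** *Under the hypotheses of Theorem 4, every harmonic solution is $(1+\sqrt{2\epsilon\Lambda}+\epsilon\Lambda)$-meaningful. If $\epsilon=0$, the harmonic solutions are exactly the meaningful optimal solutions.*

**Proof:** For $y\ge0$ we have $\ln(1+y+y^2/2)\le y$, so $\varphi(1+y+y^2/2)\ge y^2/2$. This gives the known bound $\psi(u)\le1+\sqrt{2u}+u$ (cf. [2]). For $\epsilon=0$, harmonic solutions are 1-meaningful by Theorem 4. Conversely, a 1-meaningful solution lies in $F'$ and has $\mathcal E=0$, so it is harmonic. ∎

For instance, take a linear 0-1 problem with $r=10^6$ and $\epsilon=10^{-3}$ on the ordinal scale. The greedy solution may cost $999$ times the optimum. A harmonic solution costs at most $1.14$ times the optimum under every representation.

Part (b) concerns the restricted preference lists asked about in [10]. Under a bounded spread, meaningful optimal solutions need not be greedy. For a linear penalty with $w_1>w_2>w_3$, $S=2$ and $F=\{(1,0,0),(0,1,1)\}$, the first solution is always optimal and the second is greedy. The Harmonic Algorithm remains correct, and its guarantee depends on neither $n$ nor $r$.

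Theorem 4 cannot be extended to all the penalty functions of Theorem 1, even with a different rescaling.

**Example:** Let $n=p+3$, $X=\{0,1\}^n$, all $a_i=0$, $w_1>\dots>w_n$ and $S=\infty$. Let $F=\{\mathbf x^1,\mathbf x^2,\mathbf x^3\}$, where $\mathbf x^j$ has support $\{1,\dots,p,p+j\}$. Put $g(\mathbf v)=\max(0,\min_iv_i-1)$ and
$$P(\mathbf x;\mathbf v)=\mathbf v^T\mathbf x+g(\mathbf v)\big(x_{p+1}\min(v_1^2,v_2^3)+x_{p+2}v_1^2+x_{p+3}v_2^3\big).$$
Raising $x_i$ adds at least $v_i$ to the penalty, and exactly $v_i$ if $v_i\le1$. So $P$ is uniformly unbounded and uniformly controllable. Comparing the linear and nonlinear terms separately shows that $\mathbf x^1$ is $(1+1/p)$-meaningful.

For every nonincreasing $\mathbf v\ge0$, one of $\mathbf x^2,\mathbf x^3$ is optimal. But neither is $\alpha$-meaningful for any $\alpha$. To see this, start from a representation with all $v_i>1$. Letting $v_1\to\infty$ makes $P(\mathbf x^2;\mathbf v)/P(\mathbf x^3;\mathbf v)$ tend to $\infty$. Multiplying all priorities by a factor tending to $\infty$ makes it tend to $0$.

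# 4 A Lower Bound

Theorems 1 and 4 use no structure of $F$. We now show that, for linear 0-1 problems and without such structure, solving many more instances of (1) does not improve on the Harmonic Algorithm asymptotically.

An **oracle** for $F\subset\{0,1\}^n$ receives any cost vector $\gamma\in\mathbf R^n$ and returns a minimizer of $\gamma^T\mathbf x$ over $F$. The costs may be negative and need not respect the priorities. One call can test feasibility or fix one variable in the Greedy Algorithm. The Harmonic Algorithm makes at most $n+1$ calls.

**Theorem 6** *For every $\delta\in(0,1)$ there is $R_0$ with the following property. Let $r$ be a positive integer, and suppose that*
$$0<\epsilon\le r^{1/3},\qquad R=r\min(\epsilon,1/\epsilon)\ge R_0,\qquad r\min(1,\epsilon)\le S\le\infty .$$
*Then there are $n\le2r^3$, priorities $\mathbf w$, and a random set $F\subset\{0,1\}^n$ with an oracle, such that:*

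1. *the linear 0-1 problem on $F$ always has rank $r$ and a $(1+\epsilon)$-meaningful solution;*
2. *any algorithm, possibly randomized, which accesses $F$ only through at most $N$ oracle calls returns a $\psi((1-\delta)\epsilon\ln R)$-meaningful solution with probability at most $(N+1)2^{-R^{\delta/8}}$.*

**Proof:** We construct many *decoys*, each of which is bad at some priority level. We add one random solution whose number of ones in each class is the average over the decoy types. This solution will be good at all levels, but the oracle will almost never return it. Throughout, $R$ is large, and $o(1)$ refers to $R\to\infty$ with $\delta$ fixed, uniformly in $r,\epsilon,S$. We identify 0-1 vectors with their supports.

*Step 1: Parameters.* Put
$$L=\ln R,\qquad\sigma=\psi\big((1-\delta/2)\epsilon L\big),\qquad\ell=\ln\sigma,\qquad\mu=\min(1,\ell).$$
For $L\ge2$ we have
$$\mu^2\ge\min(1,\epsilon),\qquad\sigma\le4L\max(1,\epsilon),\qquad(\sigma-1)\mu\le3\varphi(\sigma).\tag{5}$$
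The first inequality holds because $\epsilon\le\varphi(\sigma)=e^\ell-1-\ell\le\ell^2$ when $\ell\le1$. The second follows from $\varphi(\sigma)\ge\sigma/2-1$. For the third, note that
$$(2+\ell)\varphi(\sigma)-\ell(\sigma-1)=2\varphi(\sigma)-\ell^2\ge0\quad\text{and}\quad\frac{\ell}{2+\ell}\ge\frac\mu3 .$$

Next put
$$s=\lceil L\ell/\mu\rceil,\qquad h=\ell/s,\qquad J=\lfloor(1-\delta/4)L/h\rfloor,\qquad T=J+s,$$
$$b=\lceil R^{\delta/8}\rceil,\qquad G=bL/\mu,\qquad t_i=J\lceil Ge^{ih}\rceil\quad(i\ge0).$$
Then
$$\frac\mu{2L}\le h\le\frac\mu L,\qquad(1-\delta/4)L-1\le Jh\le(1-\delta/4)L.\tag{6}$$
The assumption $\epsilon\le r^{1/3}$ gives $\max(1,\epsilon)\le R^{1/2}$. By (5) and (6), $sh=\ell\le L/2+\ln(4L)<Jh$. Thus $J>s$.

Every feasible solution will have $r_0=t_T+Tb$ ones. Since $t_T\ge JG\cdot Th\ge Tb$, we get
$$r_0\le2t_T\le4JG\sigma e^{Jh}\le16JGL\,R^{1-\delta/4}\max(1,\epsilon).\tag{7}$$
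Now $JG\le2bL^3/\mu^2\le2bL^3/\min(1,\epsilon)$, and $R\max(1,\epsilon)=r\min(1,\epsilon)$. Hence
$$r_0\le32bL^4R^{-\delta/4}\,r\le r.$$
Put $\beta=r_0/(S-1)$, which is $0$ for $S=\infty$. Since $S\ge R\max(1,\epsilon)$, (7) also gives $\beta/(JG)=o(1)$.

*Step 2: The feasible set.* In this proof the priority classes are numbered $I_0,I_1,\dots,I_T$, and $E_i=I_0\cup\dots\cup I_i$. The class $I_0$ has $t_0$ indices, and each other class has $2r^2$. Since $t_0+T\le r_0\le r$, we have $n\le2r^3$. Let $\mathbf w$ be any acceptable representation with these classes.

For $1\le j\le J$ and $0\le i\le T$ define
$$Y^j_i=\begin{cases}t_{j+s}&\text{if }j\le i\le j+s,\\ t_i&\text{otherwise.}\end{cases}$$
This sequence is nondecreasing in $i$ and runs from $t_0$ to $t_T$. For $1\le i\le T$ put
$$c^j_i=b+Y^j_i-Y^j_{i-1},\qquad c_i=\frac1J\sum_{j=1}^Jc^j_i .$$
These numbers lie between $b$ and $r$. Each $c_i$ is an integer, because every $Y^j_i$ is a multiple of $J$.

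A **decoy of type $j$** is any set consisting of $I_0$ and exactly $c^j_i$ indices of $I_i$ for each $i\ge1$. Let $\mathbf z$ consist of $I_0$ and a uniformly random $c_i$-subset of $I_i$ for each $i\ge1$. Let $F$ consist of $\mathbf z$ and all decoys of all types.

Every $\mathbf x\in F$ has $r_0$ ones, so
$$q_i(\mathbf x)=(1-1/S)\big(|\mathbf x\cap E_i|+\beta\big).$$
A decoy of type $j$ has $|\mathbf x\cap E_i|=Y^j_i+ib$, and $|\mathbf z\cap E_i|$ is the average of these numbers over $j$. For each $i$ we have $Y^j_i\ge t_i$, with strict inequality for at most $s<J$ values of $j$. Therefore
$$m_i=(1-1/S)(t_i+ib+\beta).$$

*Step 3: The solution $\mathbf z$ is good.* For every $i$,
$$\frac{q_i(\mathbf z)}{m_i}-1\le\frac1{Jt_i}\sum_{p=1}^s(t_{i+p}-t_i)\le\frac1J\Big(\sum_{p=1}^s(e^{ph}-1)+\frac sG\Big).$$
Comparison with $\int_0^\ell(e^y-1)\,dy=\varphi(\sigma)$ gives
$$h\sum_{p=1}^s(e^{ph}-1)\le\varphi(\sigma)+h(\sigma-1).$$
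Both $h(\sigma-1)$ and $hs/G=\ell/G$ are at most $(\sigma-1)\mu/L$, which is at most $3\varphi(\sigma)/L$ by (5). Using (6) and $1-\delta/2<(1-\delta/4)^2$, we obtain for large $R$
$$\frac{q_i(\mathbf z)}{m_i}-1\le\frac{(1+6/L)\varphi(\sigma)}{Jh}\le(1-\delta/4)\epsilon.\tag{8}$$
By Lemma 2, this proves the first assertion.

*Step 4: Every decoy is bad.* Let $\mathbf x$ have type $j$, and put $y=Ge^{jh}\ge G$. Then
$$\frac{q_j(\mathbf x)}{m_j}-1=\frac{t_{j+s}-t_j}{t_j+jb+\beta}\ge\frac{y(\sigma-1)-1}{y+1+b+\beta/J}.$$
Here $y(\sigma-1)\ge G\mu\ge L$, and $(1+b+\beta/J)/y\le2/L+\beta/(JG)=o(1)$. So the right side is at least $\lambda(\sigma-1)$, where $\lambda=1-o(1)$ and $0\le\lambda\le1$. For $\Delta\ge0$,
$$\varphi(1+\lambda\Delta)=\lambda^2\int_0^\Delta\frac{u\,du}{1+\lambda u}\ge\lambda^2\varphi(1+\Delta).$$
It follows that
$$\varphi\big(q_j(\mathbf x)/m_j\big)\ge\lambda^2(1-\delta/2)\epsilon L>(1-\delta)\epsilon L.$$
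By Lemma 2, no decoy is $\psi((1-\delta)\epsilon L)$-meaningful.

*Step 5: The oracle hides $\mathbf z$.* For each cost vector $\gamma$ fix a cheapest decoy $\mathbf x(\gamma)$, independently of $\mathbf z$. The oracle returns $\mathbf z$ if it is strictly cheaper than $\mathbf x(\gamma)$, and returns $\mathbf x(\gamma)$ otherwise. We claim that for each fixed $\gamma$,
$$\Pr\big[\gamma^T\mathbf z<\gamma^T\mathbf x(\gamma)\big]\le2^{-(b+1)}.\tag{9}$$

For $i\ge1$, sort $I_i$ by nondecreasing cost. Let $C_i$ be its first $r$ indices, $\theta_i$ the largest cost in $C_i$, and $f_i(c)$ the sum of its first $c$ costs. For $b\le c\le r$ we have $f_i(c)\le f_i(b)+(c-b)\theta_i$. The cheapest decoy of type $j$ costs $\gamma(I_0)+\sum_if_i(c^j_i)$, where $\gamma(I_0)$ is the total cost of $I_0$. Averaging over $j$ gives
$$\gamma^T\mathbf x(\gamma)\le\gamma(I_0)+\sum_{i=1}^T\big(f_i(b)+(c_i-b)\theta_i\big).\tag{10}$$

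Suppose that $|\mathbf z\cap C_i|\le b$ for all $i$. The first $b$ elements of $\mathbf z\cap I_i$ cost at least $f_i(b)$ in total. The others lie outside $C_i$, so each costs at least $\theta_i$. Hence $\gamma^T\mathbf z$ is at least the right side of (10).

A given set of $b+1$ indices of $I_i$ lies in $\mathbf z$ with probability at most $(c_i/(2r^2))^{b+1}$. So the probability that $|\mathbf z\cap C_i|>b$ for some $i$ is at most
$$\sum_{i=1}^Tr^{b+1}\Big(\frac{c_i}{2r^2}\Big)^{b+1}\le\Big(\frac{\sum_ic_i}{2r}\Big)^{b+1}\le2^{-(b+1)}.$$
This proves (9).

Finally, fix the random choices of the algorithm and run it with the answer $\mathbf x(\gamma)$ to every call $\gamma$. This produces at most $N$ cost vectors and an output $\mathbf x$, all independent of $\mathbf z$. Add the cost vector equal to $-1$ on $\mathbf x$ and $+1$ elsewhere, whose only minimizer in $\{0,1\}^n$ is $\mathbf x$.

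By (9), except with probability at most $(N+1)2^{-(b+1)}$, none of these vectors makes $\mathbf z$ strictly cheaper than all decoys. In that case the actual run coincides with the one just described, and its output is a decoy or is infeasible. Step 4 now gives the second assertion. ∎

For fixed $\epsilon$, $S=\infty$ and large $r$, the priorities in Theorem 6 can be made distinct. Order each class arbitrarily. The decoys remain bad, and all feasible solutions agree on $I_0$. On an initial segment between $E_{i-1}$ and $E_i$, every feasible solution has at least $m_{i-1}$ ones, while $\mathbf z$ has at most $(1+(1-\delta/4)\epsilon)m_i$ by (8). Since $m_i/m_{i-1}\le e^h+(1+b)/G=1+o(1)$, the solution $\mathbf z$ remains $(1+\epsilon)$-meaningful.

**Corollary 7** *Fix $C\ge1$. Consider linear 0-1 problems which have a $(1+\epsilon)$-meaningful solution, and algorithms which access $F$ only through at most $(n+1)^C$ oracle calls. The infimum of the factors $\alpha$ for which such an algorithm finds an $\alpha$-meaningful solution of every instance with probability at least $1/2$ is:*

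1. *$(1+o(1))\,\epsilon\ln r$ on the ordinal scale, for fixed $\epsilon>0$ and rank $r\to\infty$;*
2. *$\psi(c)+o(1)$ on the ordinal scale, for $\epsilon=c/\ln r$ with $c>0$ fixed and rank $r\to\infty$;*
3. *$(1+o(1))\,\epsilon\ln S$, for fixed $\epsilon>0$, unrestricted rank and spread $S\to\infty$.*

*The Harmonic Algorithm attains all three asymptotically.*

**Proof:** The function $\psi$ is continuous, and $\psi(u)/u\to1$ as $u\to\infty$. The upper bounds therefore follow from Theorem 4. For the lower bounds apply Theorem 6, taking $r=\lfloor S/\min(1,\epsilon)\rfloor$ in the third case. In all cases $\ln R=(1+o(1))\ln r$ and $n\le2r^3$, so the probability of success tends to $0$ for every fixed $\delta$. Now let $\delta\to0$. ∎

# 5 Closing Remarks

For linear 0-1 problems on the ordinal scale, the greedy solution can be unboundedly bad once $\epsilon r$ is large. The harmonic solution stays nearly optimal under every representation as long as $\epsilon\ln r$ is small. Corollary 7 shows that polynomially many optimizations cannot move this threshold. Moreover, once the numbers $m_k$ are known, Lemma 2 gives the exact guarantee of the solution found.

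The Harmonic Algorithm has to solve (1) exactly, which may be harder than running the Greedy Algorithm. The lower bound concerns feasible sets known only through an oracle, so particular problems may allow better guarantees; compare the results for paths in [3].

We have treated one way of excluding extreme representations, namely a bound on the ratio of the largest priority to the smallest. One could instead bound each ratio $v_{(k)}/v_{(k+1)}$ from above. The acceptable representations are then in general no longer generated by a chain of vectors, and the best relation between $\rho$ and $\epsilon$ for such scales is left open.
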